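# Context is One More Environment

Claude

*Autonomous unpublished manuscript*

### The optimal in-context risk for generic Gaussian latents under unknown mixing, up to a label swap

## Abstract

Guarantees for domain generalization under nonlinear mixing usually begin by identifying the latent representation, which takes a number of environments that grows with its dimension $d$. In-context learners hope to manage with few environments by reading unlabeled test inputs. We determine how well they can do in the model of Gupta et al. (2023): binary labels, latents that are Gaussian given label and environment, and an unknown injective mixing, here only measurable.

Let $\Lambda(x)$ collect the likelihood ratios among the class-conditionals of $m$ training environments and the unlabeled context. We prove that these distributions determine the joint law of $\Lambda(X)$ and the unseen test label, up to swapping the two labels. In any dimension, one generic training environment suffices for almost every test environment, and two suffice for every test environment with distinct classes.

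In these cases, given unlimited data and a Voronoi condition that fixes the swap, an in-context algorithm attains cross-entropy $H(Y\mid\Lambda)$ and is never worse than empirical risk minimization. If $2m<d$, no algorithm does better for all mixings. If $2m\ge d$, the Bayes risk is generically attainable. Finally, in the invariant-feature model of Rosenfeld et al. (2021) with homeomorphic mixing, context and two environments with different spurious variances determine the Bayes predictor of every test environment.

## 1 Introduction

A predictor trained in three hospitals may have to work in a fourth. Methods built for this purpose have struggled to beat empirical risk minimization (ERM) (Gulrajani and Lopez-Paz, 2021). Gupta et al. (2023) propose to give the predictor a *context*, made of the unlabeled inputs already seen in the test environment. Their In-Context Risk Minimization (ICRM) uses it to *zoom in* on the best predictor for that environment.

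Can a learner zoom in on an environment that it never saw? Gupta et al. answer this in a Gaussian latent model. For nonlinear mixing, their algorithm first recovers the latent variables and then fits a mixture to the context. The recovery requires smooth mixing, diagonal covariances, and $2d+1$ label–environment pairs. Related guarantees in domain adaptation also ask for a number of domains linear in a latent dimension (Kong et al., 2022; Li et al., 2023). With three hospitals and a high-dimensional latent space, these results do not apply.

This paper treats the regime where the representation cannot be recovered. Regard the context as one more data source, and consider the classifier $\Lambda$ that guesses which source produced an input. We show that, for generic parameters, *the distribution of this classifier's output reveals how that output relates to the test label*, up to one global swap. A learner with no test labels can thus match an oracle that has unlimited test labels and sees inputs through $\Lambda$. With fewer than $d/2$ environments, no learner beats this oracle for all mixings.

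Section 2 sets up the problem. Section 3 introduces likelihood ratios and the genericity condition. Section 4 gives the algorithm and its guarantees, including a finite-sample bound. Section 5 uses invariant features to resolve the label swap, and Section 6 discusses limitations. Proofs and related work are in the appendices.

## 2 The problem of in-context domain generalization

There are $m\ge1$ training environments and one test environment, written $\mathrm{te}$. In environment $e$, the label $y\in\{0,1\}$ has probability $p_e^y\in(0,1)$, and

$$z\mid y,e\ \sim\ P_e^y=\mathcal N(\mu_e^y,\Sigma_e^y),\qquad x=g(z).\tag{1}$$

The covariances are arbitrary positive definite matrices. A *mixing* is a Borel map $g:\mathbb R^d\to\mathbb R^D$, $D\ge d$, that is injective outside a Lebesgue-null set. The learner knows $d$ but not $g$.

We identify Gaussians with their densities. List the $n=2m$ training class-conditionals as $N_1,\dots,N_n$, and put

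$$w_y=p_{\mathrm{te}}^yP_{\mathrm{te}}^y,\qquad Q=w_0+w_1,\qquad L=\log(w_1/w_0).$$

Thus $Q$ is the latent law of the context and $L$ is the test log-odds. The parameter $\theta$ collects all means and covariances and the test label probability. The training label probabilities are fixed. "Almost every" and "generic" refer to Lebesgue measure.

Except in Theorem 4, data are unlimited. An *in-context algorithm* receives the training distributions of $(X,Y)$ and the test distribution of $X$. It returns a predictor $h:\mathbb R^D\to[0,1]$. A *context-free algorithm* receives only the training distributions. The risk $R(h)$ is the test cross-entropy, and all entropies refer to the test environment. The Bayes risk is $H(Y\mid X)$.

Swapping $w_0$ and $w_1$ changes nothing that the learner sees. Like Gupta et al., we break this symmetry with a Voronoi cell. We use the Hellinger distance in place of their parameter distance, because it does not depend on the mixing. The test environment *lies in the Voronoi cell* if

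$$\max_{e\le m}\sum_y\int\sqrt{p_e^yP_e^y\,w_y}\ >\ \max_{e\le m}\sum_y\int\sqrt{p_e^yP_e^y\,w_{1-y}}.\tag{2}$$

Barring ties, exactly one of a test environment and its swap satisfies (2).

## 3 Likelihood ratios and the training skeleton

Draw one of the $n+1$ sources $N_1,\dots,N_n,Q$ uniformly, and then draw $z$ from it. Let $\nu$ be the resulting law of $z$. The posterior probability of the source is

$$\Lambda=\frac{(N_1,\dots,N_n,Q)}{N_1+\dots+N_n+Q}.$$

Since $g$ is injective, this is also the posterior given $x=g(z)$. It can therefore be learned without test labels, and we also write it as $\Lambda(x)$. Let $\Lambda_{\mathrm{tr}}$ be the same object with $Q$ left out. In logarithmic coordinates, put

$$q=\Big(\log\frac{N_i}{N_1}\Big)_{i=2}^n,\qquad a_y=\log\frac{w_y}{N_1},\qquad r=\log(e^{a_0}+e^{a_1}).$$

Then $\Lambda_{\mathrm{tr}}$ is equivalent to $q$, and $\Lambda$ is equivalent to $(q,r)$. Two laws matter, and neither depends on $g$:

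- The *unlabeled law* $F_\theta$ is the law of $\Lambda$ under $\nu$. The learner observes it. It determines the law of $(q,r)$ under $N_1$, because $N_1=(n+1)\Lambda_1\nu$.
- The *labeled law* $G_\theta$ is the law of $(q,a_0,a_1)$ under $N_1$. It determines both sides of (2) and the test law of $(\Lambda,Y)$, because $w_y=e^{a_y}N_1$.

We will pass from the first law to the second through the critical points of training likelihood ratios. A *contrast* is a vector $\lambda\in\mathbb R^n$ whose entries sum to zero. It defines the quadratic polynomial $q_\lambda=\sum_i\lambda_i\log N_i$, a linear function of $q$. Call $\lambda$ *nondegenerate* if the Hessian $A_\lambda$ of $q_\lambda$ is invertible, and let $z_\lambda$ be the unique critical point. The *skeleton* $\mathcal S$ is the set of these points.

**Definition 1.** The parameter $\theta$ is *regular* if at least one of the following holds.

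**(a)** $L$ is not constant on $\mathcal S$.

**(b)** For some nondegenerate $\lambda$ and every $k\ge1$, neither of the following lists, indexed by $0\le l\le k$, has a repeated entry:

$$\binom kl e^{\,lL(z_\lambda)}\qquad\text{and}\qquad v_{k,l}^\top A_\lambda^{-1}v_{k,l},\quad\text{where }v_{k,l}=\nabla(\log N_1+ka_0+lL)(z_\lambda).$$

In both cases $L$ is a nonconstant polynomial. Neither condition compares $m$ with $d$.

**Proposition 1 (Regularity is typical).** *Let $d$ be arbitrary.*

1. *If some contrast is nondegenerate, then almost every test environment makes $\theta$ regular. This includes $m=1$.*
2. *Let $m\ge2$. For almost all training means and covariances, every test environment with $P_{\mathrm{te}}^0\ne P_{\mathrm{te}}^1$ makes $\theta$ regular. The same holds when the training covariances are restricted to be diagonal.*

## 4 Optimal domain generalization via in-context learning

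The algorithm has three steps.

- **Classify the source.** Learn $\Lambda(x)$ and record the law $F$ of its values.
- **Fit a surrogate.** Choose any $\hat\theta$ with $F_{\hat\theta}=F$. Swap its test labels if the reverse of (2) holds.
- **Learn in the surrogate.** Compute $\eta(\cdot)=P_{\hat\theta}(Y=1\mid\Lambda=\cdot)$ in its test environment, and return $\eta(\Lambda(x))$.

No step estimates $g$ or $z$. Our main result says that every surrogate that fits has the correct labeled law.

**Theorem 1 (Context reveals the labeled law).** *Let $\theta$ be regular, and let $\tilde\theta$ be any parameter with $F_{\tilde\theta}=F_\theta$. Then $G_{\tilde\theta}=G_\theta$, possibly after swapping the test labels of $\tilde\theta$.*

Here is the idea. At high frequency, the characteristic function of $q_\lambda$ depends only on the behavior near $z_\lambda$. The learner can therefore probe that point without locating it. The probes measure the powers $(e^{a_0}+e^{a_1})^k$, even when these have infinite mean. Regularity separates the terms of the binomial expansion. Apart from a known exponential factor, each term depends polynomially on its two integer exponents. We may then make the exponents imaginary, which gives the characteristic function of $G_\theta$. Appendix A.2 shows by example that regularity cannot simply be dropped.

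In particular, under (2) the test risk of every predictor based on $\Lambda$ can be computed without test labels. The next result shows that the best such predictor is optimal.

**Theorem 2 (Optimal ood zoom-in).**

1. *Let $\theta$ be regular, with its test environment in the Voronoi cell. For every mixing, the algorithm above has risk exactly $H(Y\mid\Lambda)$.*
2. *Let $2m<d$. For every $\theta$ and every in-context algorithm, even one that is told $\theta$, some mixing gives risk at least $H(Y\mid\Lambda)$.*
3. *Let $2m\le d$. For every $\theta$ and every context-free algorithm, some mixing gives risk at least $H(Y\mid\Lambda_{\mathrm{tr}})$. With the Gaussians held fixed, "at least" becomes "more than" for all but at most one test label probability.*

Parts 1 and 2 give the exact minimax risk at each individual parameter that they both cover.

Since $H(Y\mid\Lambda)\le H(Y\mid\Lambda_{\mathrm{tr}})$, part 1 also yields comparisons that hold for every mixing. The population ERM solution is a function of $\Lambda_{\mathrm{tr}}(x)$, under any reweighting of the groups $(e,y)$. So is the exact minimizer of the ICRM objective on the $m$ training environments, for each fixed context, because a context only reweights those environments. Under the hypotheses of part 1, our algorithm is at least as good as all of these predictors.

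We next ask when the zoom-in is complete.

**Theorem 3 (Threshold for full ood zoom-in).**

1. *If $2m\ge d$, one in-context algorithm attains the Bayes risk for almost every $\theta$ satisfying (2) and every mixing.*
2. *If $2m<d$, then $H(Y\mid\Lambda)>H(Y\mid X)$ for almost every $\theta$.*
3. *If $2m\le d-2$, then for almost every $\theta$ no algorithm attains the Bayes risk for all smooth diffeomorphisms $g$ of $\mathbb R^d$.*

Theorem 1 uses a high-frequency limit, so one might expect estimation errors to destroy it. In fact they propagate with a power law.

Let $\hat\Lambda$ be any estimate of $\Lambda$ with values in the simplex, and let $\hat F$ be the empirical law of its values on fresh samples. Choose $\hat\theta$ to minimize the Wasserstein-1 distance $W(F_{\hat\theta},\hat F)$, up to a tolerance. Orient it by (2), using estimated training label probabilities. For $K\ge2$, let $\mathcal H_K$ be the set of $K$-Lipschitz maps from the simplex to $[1/K,1-1/K]$. Return $\hat h=\hat\eta\circ\hat\Lambda$, where $\hat\eta$ minimizes the surrogate's test risk over $\mathcal H_K$.

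**Theorem 4 (Zoom-in from finite data).** *Let $\theta$ be regular and satisfy (2). Let $\delta$ be the sum of $\mathbb E_\nu\|\hat\Lambda-\Lambda\|$, $W(\hat F,F_\theta)$, the tolerance, and the largest error in the training label probabilities. There are $C,c>0$, depending only on $\theta$ and the training label probabilities, such that for every mixing and every $K\ge2$,*

$$R(\hat h)\le R_K+CK^2\delta^c.$$

*Here $R_K=\min_{\eta\in\mathcal H_K}R(\eta\circ\Lambda)$ does not depend on the mixing, and it decreases to $H(Y\mid\Lambda)$ as $K\to\infty$.*

With $t$ fresh samples, the expectation of $W(\hat F,F_\theta)$ is at most $\mathbb E_\nu\|\hat\Lambda-\Lambda\|+O(t^{-1/(n+1)})$ (Fournier and Guillin, 2015). Nearest-neighbor estimates of conditional probabilities are $L^1$-consistent for every distribution on $\mathbb R^D$ (Stone, 1977). Hence $\delta$ can be driven to zero in probability for every mixing. The mixing matters only through one supervised problem, that of classifying the source.

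## 5 Zoom-in under the lens of invariance

The Voronoi rule trusts the nearest training environment. It can choose the wrong orientation when a strong spurious correlation is reversed. Invariant features repair this, and the learner does not have to recover them.

**Assumption 1.** We have $m\ge2$ and $z=(z_c,z_s)$, where both blocks have positive dimension. In every environment, including the test environment,

$$P_e^y(z)=P_{\mathrm{inv}}^y(z_c)\,P_{e,\mathrm{sp}}^y(z_s),\qquad P_{\mathrm{inv}}^0\ne P_{\mathrm{inv}}^1.$$

The polynomial $\chi=\log(P_1^0/P_2^0)$, which depends only on $z_s$, has an invertible Hessian in $z_s$.

**Theorem 5 (Zoom-in beyond the Voronoi cell).** *There is an in-context algorithm with risk $H(Y\mid\Lambda)$ for every mixing and every regular $\theta$ that satisfies Assumption 1.*

Regularity remains typical here. Suppose that the two invariant precision matrices have an invertible difference. Then, for almost all spurious training parameters, $\theta$ is regular whenever $P^0_{\mathrm{te},\mathrm{sp}}\ne P^1_{\mathrm{te},\mathrm{sp}}$ (Appendix A.6).

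The model of Rosenfeld et al. (2021) is not regular, because its invariant covariance does not depend on the label. In it, the two blocks are independent given $y$ and $e$, with

$$z_c\sim\mathcal N\big((2y-1)\mu_c,\sigma_c^2I\big),\qquad z_s\sim\mathcal N\big((2y-1)\mu_e,\sigma_e^2I\big),\qquad\mu_c\ne0.\tag{3}$$

Its symmetry, together with continuity of the mixing, allows a stronger conclusion.

**Theorem 6 (Full ood zoom-in from two environments).** *Assume (3), with two training environments such that $\sigma_1\ne\sigma_2$. Let $g$ be an unknown homeomorphism from $\mathbb R^d$ onto a known input space. There is an in-context algorithm that returns the Bayes predictor of every test environment of the form (3), in every dimension.*

The Bayes predictor is at least as good as the optimal invariant predictor, and strictly better when $\mu_{\mathrm{te}}\ne0$. It uses the spurious features with the sign that they have at test time.

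## 6 Discussion

For generic parameters in the Voronoi cell, the value of context in model (1) is now known for every number of environments. Below $d/2$ environments, the best guarantee over all mixings is $H(Y\mid\Lambda)$. From $d/2$ on, it is the Bayes risk. A learner can do at least as well as ERM long before it can identify the representation.

The results have limits. They use Gaussian latents and binary labels. Our algorithms are statistical constructions: we do not show that they are efficient, or that a trained transformer implements them. The constants in Theorem 4 are not explicit and may degrade quickly with $d$, or when the environments overlap little. Theorems 5 and 6, and the case $2m=d$ of Theorem 3, are proved only for unlimited data.

The exact lower bound in Theorem 2 uses discontinuous mixings. For diffeomorphisms, the upper bound $H(Y\mid\Lambda)$ still holds, and full zoom-in is generically impossible when $2m\le d-2$. The exact minimax risk over diffeomorphisms remains open.

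## References

- M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- K. Balasubramanian, P. Donmez, G. Lebanon (2010). Unsupervised supervised learning II. arXiv:1003.0470.
- D. Blackwell (1951). Comparison of experiments. *Second Berkeley Symposium*.
- G. Blanchard, G. Lee, C. Scott (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski (2022). Iterative feature matching. arXiv:2106.09913.
- C. Eastwood et al. (2023). Spuriosity didn't kill the classifier. arXiv:2307.09933.
- N. Fournier, A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- J. Frisch (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
- I. Gulrajani, D. Lopez-Paz (2021). In search of lost domain generalization. *ICLR*.
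- S. Gupta, S. Jegelka, D. Lopez-Paz, K. Ahuja (2023). Context is environment. arXiv:2309.09888.
- L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- A. Hyvärinen, H. Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- A. Hyvärinen, P. Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen (2020). Variational autoencoders and nonlinear ICA. *AISTATS*.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
- L. Kong et al. (2022). Partial identifiability for domain adaptation. *ICML*; arXiv:2306.06510.
- Z. Li et al. (2023). Subspace identification for multi-source domain adaptation. arXiv:2310.04723.
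- S. Łojasiewicz (1959). Sur le problème de la division. *Studia Math.* 18.
- I. Ng et al. (2026). A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790.
- S. Ray, B. Lindsay (2005). The topography of multivariate normal mixtures. *Ann. Statist.* 33.
- E. Rosenfeld, P. Ravikumar, A. Risteski (2021). The risks of invariant risk minimization. arXiv:2010.05761.
- J. Steinhardt, P. Liang (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- C. Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- H. Wang, H. Si, B. Li, H. Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919.

## Appendix A: Theorems and Proofs

We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

### A.1 Proof of Proposition 1

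*Part 1.* Fix a nondegenerate $\lambda$. By choosing the test means and label probability, we can prescribe $\nabla a_0$, $\nabla L$ and $L$ at $z_\lambda$ freely. So each coincidence forbidden by (b) is a nontrivial analytic equation in the test parameters. There are countably many of them.

*Part 2.* Use only the three-dimensional space of contrasts supported on $N_1,\dots,N_4$. We have $z_\lambda=-A_\lambda^{-1}\nabla q_\lambda(0)$. Both $A_\lambda$ and $\nabla q_\lambda(0)$ are linear in $\lambda$. Every such pair of linear maps with $A_\lambda$ symmetric occurs: take the precision of $N_1$ to be a large multiple of $I$ and solve for $N_2,N_3,N_4$.

It suffices to show that the rational functions $1$, $z_{\lambda,j}$ and $z_{\lambda,j}z_{\lambda,k}$ ($j\le k$) of $\lambda$ are linearly independent. In that case no nonconstant polynomial of degree at most two is constant on $\mathcal S$, so (a) holds whenever $P_{\mathrm{te}}^0\ne P_{\mathrm{te}}^1$. After multiplication by $(\det A_\lambda)^2$ these functions are polynomials in $\lambda$, and independence is the nonvanishing of a minor of their coefficients. The minors are analytic in the training parameters. One diagonal example therefore proves both assertions.

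Identify contrasts with polynomials $\lambda(s)$ of degree at most two, and let $\lambda_*$ be the coefficient of $s^2$. Choose the diagonal example $z_{\lambda,j}=\lambda_*/\lambda(j)$ for $1\le j\le d$. Suppose that

$$c+\sum_jc_jz_{\lambda,j}+\sum_{j\le k}c_{jk}z_{\lambda,j}z_{\lambda,k}\equiv0.$$

Multiplying by $\lambda(j)^2$ and restricting to the plane $\lambda(j)=0$ gives $c_{jj}=0$. Next, multiplying by $\lambda(j)\lambda(k)$ and letting $\lambda(s)\to(s-j)(s-k)$ gives $c_{jk}=0$. Multiplying by $\lambda(j)$ and restricting to $\lambda(j)=0$ then gives $c_j=0$. Finally $c=0$. ∎

### A.2 Proof of Theorem 1

We need two classical lemmas.

**Lemma 1 (Stationary phase).** *Let $\psi$ be a real quadratic polynomial on $\mathbb R^d$ with invertible Hessian $A$ and critical point $z_*$. For smooth $u$, put*

$$T_j[u]=\frac{c_A}{j!}\Big(\frac i2\nabla^\top A^{-1}\nabla\Big)^ju\,(z_*),\qquad c_A=\frac{(2\pi)^{d/2}e^{i\pi\operatorname{sgn}(A)/4}}{|\det A|^{1/2}}.$$

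*If $u$ is a Schwartz function, then for every $J$ and all $\tau\ge1$,*

$$\tau^{d/2}e^{-i\tau\psi(z_*)}\int e^{i\tau\psi}u=\sum_{j<J}\tau^{-j}T_j[u]+O(\tau^{-J}).\tag{4}$$

*The remainder is locally uniform in $\psi$ and uniform over bounded sets of Schwartz functions.*

*If $V$ is a complex quadratic polynomial with gradient $v$ and Hessian $B$ at $z_*$, then for small $|\varepsilon|$,*

$$\sum_j\varepsilon^jT_j[e^V]=c_Ae^{V(z_*)}\det(I-i\varepsilon A^{-1}B)^{-1/2}\exp\Big(\frac{i\varepsilon}2v^\top(A-i\varepsilon B)^{-1}v\Big).\tag{5}$$

*If moreover $\operatorname{Re}B\prec0$ and $\tau$ is large, the left side of (4) for $u=e^V$ equals (5) at $\varepsilon=1/\tau$.*

*Proof.* Expansion (4) is Lemma 7.7.3 of Hörmander (1983). When $\operatorname{Re}B\prec0$, the Gaussian integral shows that the left side of (4) equals the right side of (5). Comparison with (4) proves (5) in this case. The Taylor coefficients on both sides of (5) are $e^{V(z_*)}$ times polynomials in $(v,B)$, so they agree for all $(v,B)$. ∎

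**Lemma 2 (Independence of exponentials).** *Let $f_1,\dots,f_k$ be complex rational functions of one variable whose pairwise differences are nonconstant. Let $c_1,\dots,c_k$ be analytic algebraic functions on an interval. If $\sum_lc_le^{f_l}\equiv0$, then every $c_l\equiv0$.*

*Consequently, if all $c_l$ are nonzero and $\sum_lc_le^{f_l}$ equals a sum of $k$ terms of the form $\text{algebraic}\cdot e^{\text{rational}}$, then the two sums have the same terms up to order.*

*Proof.* Take a shortest nontrivial relation. It has at least two terms. Divide by the first term, so that it becomes $1$, and differentiate. The resulting relation is shorter, hence trivial. So each remaining term $c_le^{f_l}$ is a nonzero constant, and $e^{f_l}$ is algebraic. This is impossible, because $e^{f_l}$ grows faster than any power along some path into a pole of $f_l$ on the Riemann sphere.

For the consequence, group the terms by their exponents modulo constants. Each of the $k$ groups on the left must contain a term from the right, and therefore contains exactly one. ∎

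Now let $F_{\tilde\theta}=F_\theta$. Tildes denote the objects of $\tilde\theta$.

**Step 1: the two parameters have the same nondegenerate contrasts.** Under $N_1$, write $q_\lambda=\text{const}+\sum_{j=1}^d(\frac12h_j\xi_j^2+\beta_j\xi_j)$ with independent standard normal $\xi_j$. Then

$$\big|\mathbb E_{N_1}e^{i\tau q_\lambda}\big|=\prod_{j=1}^d(1+\tau^2h_j^2)^{-1/4}\exp\Big(-\frac{\tau^2\beta_j^2}{2(1+\tau^2h_j^2)}\Big).$$

This has exact order $\tau^{-d/2}$ as $\tau\to\infty$ if and only if every $h_j\ne0$, that is, if and only if $\lambda$ is nondegenerate. The left side is determined by $F_\theta$.

**Step 2: probing the skeleton.** Fix a nondegenerate $\lambda$, a contrast $\omega$, and an integer $k\ge0$. Choose $f\in C_c^\infty(\mathbb R)$ with $f(s)=e^{ks}$ near both $r(z_\lambda)$ and $\tilde r(\tilde z_\lambda)$. The function

$$\mathcal I(\tau)=\mathbb E_{N_1}\big[e^{i\tau q_\lambda+iq_\omega}f(r)\big]\tag{6}$$

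is the same for both parameters. All derivatives of $r=\log(e^{a_0}+e^{a_1})$ grow at most polynomially, so $N_1e^{iq_\omega}f(r)$ is a Schwartz function.

Apply (4) with $\psi=q_\lambda$. For $k=0$ the leading coefficient is nonzero, so the two parameters have the same critical value $\kappa_\lambda=q_\lambda(z_\lambda)$. By uniqueness of asymptotic expansions, they also have the same coefficients

$$b_j(\lambda,\omega,k)=T_j\big[N_1e^{iq_\omega}(e^{a_0}+e^{a_1})^k\big].$$

For $\alpha\in\mathbb C^2$, put $V_{\omega,\alpha}=\log N_1+iq_\omega+\alpha\cdot a$, where $a=(a_0,a_1)$. By the definition of $T_j$,

$$T_j[e^{V_{\omega,\alpha}}]=b_0(\lambda,\omega,0)\,e^{\alpha\cdot a(z_\lambda)}\,\Phi_j(\lambda;\omega,\alpha).\tag{7}$$

Here $\Phi_0=1$, and $\Phi_j$ is a polynomial in $(\omega,\alpha)$ whose coefficients are rational in $\lambda$. Expand the $k$-th power and divide by $b_0(\lambda,\omega,0)\ne0$. Summing over nonnegative integers $\alpha_0+\alpha_1=k$, we obtain

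$$\sum_\alpha\binom k{\alpha_1}e^{\alpha\cdot a(z_\lambda)}\Phi_j(\lambda;\omega,\alpha)=\sum_\alpha\binom k{\alpha_1}e^{\alpha\cdot\tilde a(\tilde z_\lambda)}\tilde\Phi_j(\lambda;\omega,\alpha).\tag{8}$$

**Step 3: separating the terms.** We claim that, after possibly swapping the test labels of $\tilde\theta$, some nondegenerate $\lambda$ satisfies

$$a(z_\lambda)=\tilde a(\tilde z_\lambda),\qquad\Phi_j(\lambda;\omega,\alpha)=\tilde\Phi_j(\lambda;\omega,\alpha)\quad\text{for all }j,\ \omega,\ \alpha\in\mathbb Z_{\ge0}^2.\tag{9}$$

*Case (a).* Let $\lambda$ run along the line through two nondegenerate contrasts with different values of $L(z_\lambda)$. All but finitely many of its points are nondegenerate. Restrict to any segment of such points. The functions $a_y(z_\lambda)$ and $\tilde a_y(\tilde z_\lambda)$ are real and rational on the segment, and $L(z_\lambda)$ is nonconstant.

For $k=1$ and $j=0$, Lemma 2 applied to (8) gives the first equality in (9) on the whole segment, after a possible swap. For general $k$, both sides of (8) now have the exponents $ka_0(z_\lambda)+\alpha_1L(z_\lambda)$. Their pairwise differences are nonconstant, so Lemma 2 gives the second equality.

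*Case (b).* Fix the contrast given by (b). Multiply (8) by $\varepsilon^j$ and sum over $j$. By (5), each side becomes a sum of $k+1$ terms of the form $\text{algebraic}\cdot e^{\text{rational}}$ in $\varepsilon$.

For $\omega=0$, the exponents on the left have the distinct derivatives $\frac i2v_{k,l}^\top A_\lambda^{-1}v_{k,l}$ at $\varepsilon=0$. For fixed $k$, the derivatives stay distinct when $\omega$ is small. By Lemma 2, the two sides then have the same terms up to order.

Taking $k=1$ and $\varepsilon=0$ gives the first equality in (9), after a possible swap. For general $k$, the terms indexed by $\alpha$ on the two sides now take the same value $\binom k{\alpha_1}e^{\alpha\cdot a(z_\lambda)}$ at $\varepsilon=0$. These values are distinct by (b), so the matching of terms preserves $\alpha$. This gives the second equality for small $\omega$. Both sides are polynomials in $\omega$, so it holds for all $\omega$.

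**Step 4: from integer to imaginary exponents.** Polynomials that agree on $\mathbb Z_{\ge0}^2$ agree on $\mathbb C^2$. So (9) holds for $\alpha=i\xi$ with $\xi\in\mathbb R^2$. For this $\alpha$, the real part of $V_{\omega,\alpha}$ is $\log N_1$, whose Hessian is negative definite. By (7) and the last statement of Lemma 1, the function

$$\tau\longmapsto\mathbb E_{N_1}\exp\big(i\tau q_\lambda+iq_\omega+i\xi\cdot a\big)$$

is the same for both parameters when $\tau$ is large.

A quadratic polynomial of a Gaussian vector has a finite exponential moment, so this function is analytic in a strip around the real axis. The two functions therefore agree at $\tau=0$. As $\omega$ and $\xi$ vary, their values at $\tau=0$ are the characteristic functions of $G_\theta$ and $G_{\tilde\theta}$. ∎

**Remark on Theorem 1.** Some regularity is necessary. Let $d=4$, $m=1$, $N_1=\mathcal N(0,I)$ and $N_2=\mathcal N(0,I/2)$. Under $N_1$, the variables $E_1=(z_1^2+z_2^2)/2$ and $E_2=(z_3^2+z_4^2)/2$ are independent standard exponentials, and $q=\log4-E_1-E_2$. Consider the test environments

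$$a=(-E_1,\,-E_2),\qquad\tilde a=(-E_1/2,\,-E_1/2-E_2).$$

The increasing rearrangement of $(E_1,E_2)$ has the law of $(E_1/2,E_1/2+E_2)$, so $F_\theta=F_{\tilde\theta}$. Yet the test label probabilities are $(\frac12,\frac12)$ and $(\frac23,\frac13)$.

### A.3 Proof of Theorem 2

*Part 1.* By Theorem 1, $G_{\hat\theta}$ is $G_\theta$ or its swap. Condition (2) is determined by the labeled law, and swapping reverses it. So $G_{\hat\theta}=G_\theta$ after orientation, and the algorithm returns $P(Y=1\mid\Lambda)$.

*Part 2.* The analytic map $(q,r)$ has rank at most $n<d$, and its rank is maximal on an open set of full measure. By the constant rank theorem, countably many charts cover this set, and in each the map is a coordinate projection with fibers of positive dimension. Under $N_1$, the law of $Z$ given $\Lambda$ and the first chart containing $Z$ is therefore atomless. The law of $Z$ given $\Lambda$ is a countable mixture of these laws, so it is atomless too.

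Encode $\mathbb R^d$ in $[0,1]$ by a Borel isomorphism, and apply the conditional distribution function given $\Lambda$. This yields a Borel variable $U(Z)$ that is uniform and independent of $\Lambda$ under $N_1$. The conditional quantile function gives a Borel map $\Psi$ with $Z=\Psi(\Lambda,U)$ almost surely. For $u\in[0,1)$, define

$$g_u(z)=\Psi\big(\Lambda(z),\ U(z)+u \bmod 1\big).$$

The pair $(\Lambda,U+u\bmod1)$ has the same law as $(\Lambda,U)$. Hence $g_u$ preserves $N_1$, and almost everywhere it fixes $\Lambda$ and shifts $U$ by $u$. It is therefore injective outside a null set, and it preserves every $N_i$ and $Q$.

The algorithm thus returns the same $h$ for all the mixings $g_u$. Draw $u$ uniformly. Then $U+u\bmod1$ is uniform and independent of the test pair $(Z,Y)$. Put $\bar h(\cdot)=\int_0^1h(\Psi(\cdot,v))\,dv$. By Jensen's inequality, the risk averaged over $u$ is at least

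$$H(Y\mid\Lambda)+\mathbb E\,\mathrm{KL}\big(P(Y\mid\Lambda)\,\big\|\,\mathrm{Bernoulli}(\bar h(\Lambda))\big).\tag{10}$$

So some $u$ has risk at least $H(Y\mid\Lambda)$, and strictly more if the divergence term is positive.

*Part 3.* The map $q$ has rank at most $n-1<d$. Repeat the argument with $\Lambda_{\mathrm{tr}}$ in place of $\Lambda$. Now $g_u$ preserves the training distributions, and $\bar h$ does not depend on the test environment. With the Gaussians fixed, $P(Y=1\mid\Lambda_{\mathrm{tr}})$ is strictly increasing in $p_{\mathrm{te}}^1$. So the divergence in (10) vanishes for at most one value of $p_{\mathrm{te}}^1$. ∎

### A.4 Proof of Theorem 3

The gradients of $q$, $a_0$ and $a_1$ at the origin can be prescribed freely through the means. By analyticity, for almost every $\theta$, the maps $(q,r)$ and $(q,a)$ have ranks $\min(d,n)$ and $\min(d,n+1)$ almost everywhere. Note that $(q,r,L)$ is a smooth reparametrization of $(q,a)$.

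*Part 1.* When $n=d$, put $\mathcal J=N_1/|\det D(q,r)|$ on the set where the determinant is nonzero. We claim that, for almost every $\theta$, each of the following maps $\Xi_\theta$ is injective outside a null set:

$$(q,r)\ \text{ if }n>d;\qquad(q,a)\ \text{ and }\ (q,r,\log\mathcal J)\ \text{ if }n=d.$$

Fix $z$, and consider $(\theta,z')\mapsto\Xi_\theta(z)-\Xi_\theta(z')$ for $z'\ne z$, wherever it is defined. We may perturb $\theta$ by tilting densities by $e^{v\cdot z}$ and renormalizing. The two $w_y$ are renormalized by a common constant.

- Tilting one $N_i$ with $i\ge2$ adds $v\cdot(z-z')$ to the corresponding $q$-difference. It leaves the other differences of $q$, $a$ and $r$ unchanged.
- Tilting one $w_y$ does the same for $a_y$ among the coordinates $(q,a)$. Tilting both does the same for $r$ among the coordinates $(q,r)$.
- Tilting all densities changes $(q,r)$ only by constants, and adds $v\cdot(z-z')$ to the difference of $\log\mathcal J$.

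So the map is a submersion into a space of dimension greater than $d$. Its zero set has smaller dimension than the parameter space, and projects onto a null set of parameters. By Fubini's theorem, for almost every $\theta$, almost every $z$ shares its value of $\Xi_\theta$ with no other point. This proves the claim.

Almost every $\theta$ is regular by Proposition 1. If $n>d$, the claim gives $H(Y\mid\Lambda)=H(Y\mid X)$, and Theorem 2 applies.

Let $n=d$. By the change of variables formula, the law of $Z$ given $\Lambda$ under $N_1$ is discrete, with weights proportional to $\mathcal J$. Let $\pi(Z)$ be the conditional mass of the realized point. By the claim, $(\Lambda,\pi)$ determines $Z$, and hence $L$, almost surely.

Conditional masses are unchanged by injective maps. So $\pi$ is the conditional mass of $X$ given $\Lambda$, which the learner can compute as a function of $x$. It is also the conditional mass of $(q,a)$ given $\Lambda$. Therefore $G_\theta$ determines the joint law of $(\Lambda,\pi,L)$, and with it the function that sends $(\Lambda,\pi)$ to $L$. The learner knows $G_\theta$ by Theorem 1 and (2), so it can return the Bayes predictor.

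*Part 2.* The map $(q,r,L)$ has rank $n+1$ almost everywhere, so its law is absolutely continuous on $\mathbb R^{n+1}$. Such a law is not carried by the graph of a function of $(q,r)$. Thus $P(Y=1\mid X)$ is not a function of $\Lambda$, and $H(Y\mid\Lambda)>H(Y\mid X)$.

*Part 3.* Near a point of rank $n+1$, extend $(q,r,L)$ to a coordinate system. There is at least one further coordinate $u$. Replace $u$ by an antiderivative, in $u$, of the density of $N_1$ in these coordinates. Then $N_1$ becomes Lebesgue measure in the chart.

Center the chart, and rotate the $(L,u)$-plane by an angle that is a smooth function of the squared distance to the center. Let the angle be small, nonzero at the center, and zero outside a small ball. This defines a diffeomorphism $\varphi$ of $\mathbb R^d$ that preserves $N_1$ and $(q,r)$. The mixings $\mathrm{id}$ and $\varphi$ produce the same observable distributions. Their log-odds $L$ and $L\circ\varphi^{-1}$ differ on a nonempty open set, so no predictor is Bayes optimal for both. ∎

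### A.5 Proof of Theorem 4

By an affine change of $z$, normalize every parameter so that $N_1=\mathcal N(0,I)$. This changes neither $F$ nor $G$. Positive constants $C$ and $c$ may change from line to line. Directly from the definition of $\Lambda$,

$$\int\|\Lambda-\tilde\Lambda\|\,d\nu\le C\Big(\sum_i\|N_i-\tilde N_i\|_{L^1}+\|Q-\tilde Q\|_{L^1}\Big).\tag{11}$$

**Lemma 3 (Stability).** *Let $\theta$ be regular. The set $\Theta_0=\{\tilde\theta:F_{\tilde\theta}=F_\theta\}$ is compact. Whenever $\Delta=W(F_{\tilde\theta},F_\theta)$ is small enough, $\operatorname{dist}(\tilde\theta,\Theta_0)\le C\Delta^c$.*

*Proof.* **Compactness.** Suppose that $F_{\theta_t}\to F_\theta$. We show that a subsequence of $\theta_t$ converges to a point of $\Theta_0$.

The affinity $\int\sqrt{N_1\,\mathcal N(\mu,\Sigma)}$ equals

$$(\det\Sigma)^{1/4}\det\big(\tfrac{I+\Sigma}2\big)^{-1/2}\exp\big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\big).$$

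It tends to zero as $(\mu,\Sigma)$ leaves every compact set of nonsingular Gaussians. On the other hand, $\int\sqrt{N_1N_i^t}=(n+1)\mathbb E_{F_{\theta_t}}\sqrt{\Lambda_1\Lambda_i}$ has a positive limit. So the training Gaussians converge along a subsequence.

If a test Gaussian leaves every compact set along a subsequence, then $\int\min(w_y^t,BN_1)\to0$ for every $B>0$. Hence

$$\limsup_t\int w_y^t\le\lim_t\int(Q^t-BN_1)_+=\int(Q-BN_1)_+,$$

where the equality follows from $F_{\theta_t}\to F_\theta$. Letting $B\to\infty$ shows that the weight of this Gaussian tends to zero.

So, along a further subsequence, either $\theta_t$ converges or one test weight tends to zero. In the second case, $Q^t$ converges in $L^1$ to a single Gaussian. Splitting that Gaussian into two equal components gives, by (11), a parameter in $\Theta_0$ with constant log-odds. This contradicts Theorem 1. In the first case, the limit lies in $\Theta_0$ by (11). Thus $\Theta_0$ is compact, and small $\Delta$ forces $\tilde\theta$ into any given neighborhood of it.

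**Finitely many probes suffice.** Let $\Gamma$ be a compact segment as in case (a) of Step 3 in Appendix A.2, or the single contrast of case (b). By Step 1, these contrasts are nondegenerate throughout a compact neighborhood $\mathcal U$ of $\Theta_0$. Take $\mathcal U$ to be a finite union of closed balls. The quantities $\kappa_\lambda$ and $b_j(\lambda,\omega,k)$ with $\lambda\in\Gamma$ are analytic in the parameter near $\mathcal U$. Steps 2–4 show that $\Theta_0$ is exactly the subset of $\mathcal U$ where all of them take the same values as at $\theta$.

We use two classical facts.

- The ring of real-analytic germs on a compact semianalytic set is Noetherian (Frisch, 1967).
- On compact sets, the distance to the nonempty zero set of a real-analytic function $\phi$ is at most $C|\phi|^c$ (Łojasiewicz, 1959).

By the first fact, finitely many of our equations already cut out $\Theta_0$ in $\mathcal U$. Apply the second, in the interior of $\mathcal U$, to the sum of their squared moduli. It remains to bound each fixed difference $\tilde\kappa_\lambda-\kappa_\lambda$ or $\tilde b_j-b_j$ by $C\Delta^c$.

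**Each probe is stable.** Choose the cutoff $f$ in (6) to work throughout $\mathcal U$. Then $\mathcal I(\tau)$ is the integral against $F_\theta$ of $(n+1)\Lambda_1e^{i\tau q_\lambda+iq_\omega}f(r)$. For $\tau\ge1$, this function of $\Lambda$ is bounded, and it is $C\tau/s$-Lipschitz on $\{\min_i\Lambda_i\ge s\}$. Since $|\log\Lambda_i(z)|\le C(1+\|z\|^2)$, Gaussian tail bounds give $F_\theta(\min_i\Lambda_i<2s)\le Cs^c$.

An optimal coupling, with $s=\sqrt\Delta$, now gives

$$|\tilde{\mathcal I}(\tau)-\mathcal I(\tau)|\le C(\tau\Delta/s+s^c)\le C\tau\Delta^c.$$

By (4), for every fixed $J$ and all $\tau\ge1$,

$$\Big|e^{i\tau(\tilde\kappa_\lambda-\kappa_\lambda)}\sum_{j<J}\tilde b_j\tau^{-j}-\sum_{j<J}b_j\tau^{-j}\Big|\le C\big(\tau^{-J}+\tau^{d/2+1}\Delta^c\big).\tag{12}$$

First take $k=0$, $\omega=0$ and $J=1$, so that $|\tilde b_0|$ is bounded below on $\mathcal U$. Put $\tau_0=\Delta^{-c/(d/2+2)}$. For $\tau\in[\tau_0,2\tau_0]$, the factor $e^{i\tau(\tilde\kappa_\lambda-\kappa_\lambda)}$ stays in a disc of radius $C/\tau_0$. For small $\Delta$ it cannot make a half turn, so $|\tilde\kappa_\lambda-\kappa_\lambda|\le\pi/\tau_0$.

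Now fix any $k$ and $\omega$, and suppose that the coefficients of index below $j$ differ by at most $C\Delta^c$. Then (12) with $J=j+1$ gives

$$|\tilde b_j-b_j|\le C\big(\tau^{-1}+\tau^{j+d/2+1}\Delta^c\big).$$

Taking $\tau$ to be a small negative power of $\Delta$ completes the induction. ∎

We now prove the theorem. The choice of $\hat\theta$ gives $W(F_{\hat\theta},F_\theta)\le2\delta$. For small $\delta$, Lemma 3 places the oriented $\hat\theta$ within $C\delta^c$ of some $\theta'\in\Theta_0$. Both sides of (2) are continuous, and the inequality is strict at $\theta$. So for small $\delta$, $G_{\theta'}$ equals $G_\theta$ rather than its swap.

The densities of $\hat\theta$ and $\theta'$ are within $C\delta^c$ in $L^1$. For $\eta\in\mathcal H_K$, the loss is at most $\log K$ and is $K^2$-Lipschitz in $\Lambda$. By (11), the surrogate risk and the true risk of $\eta\circ\Lambda$ differ by at most $CK^2\delta^c$, uniformly over $\mathcal H_K$. Hence $R(\hat\eta\circ\Lambda)\le R_K+CK^2\delta^c$. Replacing $\Lambda$ by $\hat\Lambda$ costs at most $(n+1)K^2\delta$, because $Q\le(n+1)\nu$. If $\delta$ is not small, the bound follows from $R(\hat h)\le\log K$ by enlarging $C$.

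Finally, clip $P(Y=1\mid\Lambda)$ to $[s,1-s]$, and approximate it in $L^1$ by Lipschitz functions with values in that interval. Letting $s\to0$ shows that $R_K\downarrow H(Y\mid\Lambda)$. ∎

### A.6 Proof of Theorem 5

For $y\in\{0,1\}$, consider

$$\rho_y=\lim_{\tau\to\infty}\frac{\big(\int e^{i\tau\chi}\sqrt{P_1^0\,w_y}\big)^2}{\int e^{i\tau\chi}P_1^0\ \int e^{i\tau\chi}w_y}.\tag{13}$$

Each integral factors into an integral over $z_c$ and one over $z_s$. Apply the leading term of (4) to the latter. The spurious densities, evaluated at the critical point of $\chi$, cancel, and so does $p_{\mathrm{te}}^y$. This leaves

$$\rho_y=\Big(\int\sqrt{P_{\mathrm{inv}}^0P_{\mathrm{inv}}^y}\Big)^2.$$

Thus $\rho_0=1>\rho_1$. The three integrals in (13) are determined by $G_\theta$, and swapping the test labels exchanges $\rho_0$ and $\rho_1$. Run the algorithm of Section 4, but orient the surrogate so that $\rho_0=1$. Theorem 1 then gives $G_{\hat\theta}=G_\theta$. ∎

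**Remark on Theorem 5.** We verify the claim about regularity made in Section 5. The $z_c$-part of $q_\lambda$ is a multiple of $\log(P_{\mathrm{inv}}^1/P_{\mathrm{inv}}^0)$, and the multiple is nonzero outside a hyperplane of contrasts. If the invariant precisions have an invertible difference, the $z_c$-coordinate of $z_\lambda$ is therefore constant. By Appendix A.1, for almost all spurious training parameters, no nonconstant polynomial of degree at most two in $z_s$ is constant on the skeleton. So (a) holds whenever the two spurious test densities differ.

### A.7 Proof of Theorem 6

The algorithm picks any model of the stated form that reproduces the observed distributions, and returns its Bayes predictor. Let $(\tilde\theta,\tilde g)$ be that model. Then $\varphi=\tilde g^{-1}\circ g$ is a homeomorphism of $\mathbb R^d$. We have $\tilde\Lambda\circ\varphi=\Lambda$ almost everywhere, and hence everywhere by continuity. We must show that $\tilde L\circ\varphi=L$.

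Put $B_e=\sqrt{P_e^0P_e^1}$. By (3), it is proportional to the centered Gaussian density with covariance $\operatorname{diag}(\sigma_c^2I,\sigma_e^2I)$. Therefore

$$\psi=\log(B_1/B_2)=\gamma\|z_s\|^2+\text{const},\qquad\gamma\ne0,$$

and $\log(B_{\mathrm{te}}/B_1)$ is an affine function of $\psi$. Since $Q=2\sqrt{w_0w_1}\cosh(L/2)$, there are constants $\beta$ and $\zeta$ such that

$$\log(Q/B_1)=\beta\psi+\zeta+\log\cosh(L/2).$$

Both $\psi$ and $\log(Q/B_1)$ are fixed functions of $\Lambda$, so they are shared by the two models. Subtracting the two identities gives

$$(\beta-\tilde\beta)\psi+\zeta-\tilde\zeta=\log\cosh(\tilde L\circ\varphi/2)-\log\cosh(L/2).\tag{14}$$

Suppose that $\beta\ne\tilde\beta$. Exchanging the two models if necessary, we may assume that $(\beta-\tilde\beta)\psi$ is unbounded below. The left side of (14) then tends to $-\infty$ quadratically in $\|z_s\|$. The right side is at least $-|L|/2$, and $L$ is affine. This contradiction shows that $\beta=\tilde\beta$.

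The invariant means are nonzero, so $L$ and $\tilde L$ are nonconstant affine functions. Both $\log\cosh$ terms therefore have minimum zero. Hence $\zeta=\tilde\zeta$ and $|\tilde L\circ\varphi|=|L|$.

It follows that $\varphi$ maps $\{L\ne0\}$ homeomorphically onto $\{\tilde L\ne0\}$. Each of these sets has two connected components, one for each sign. So $\tilde L\circ\varphi=L$ everywhere, or $\tilde L\circ\varphi=-L$ everywhere.

In the second case, $\tilde g_*\tilde w_0=g_*w_1$. Both models satisfy Assumption 1, and the integrals in (13) are unchanged by the mixing. We would get $1=\tilde\rho_0=\rho_1<1$, which is impossible. Hence $\tilde L\circ\varphi=L$. ∎

## Appendix B: Related work

**Context and latent identification.** Predicting from the test marginal goes back to Blanchard et al. (2011). The closest work is Gupta et al. (2023), from which we take the model, the zoom-in question and the Voronoi device. Their nonlinear result rests on Khemakhem et al. (2020). Kong et al. (2022) need $2d_s+1$ domains for $d_s$ changing latent variables, and Li et al. (2023) reduce this to $d_s+1$ by identifying only a subspace. Ng et al. (2026) treat more general latent structure, given sufficiently many source domains. Kivva et al. (2022) need no environment labels, but assume piecewise affine mixing. Theorem 1 assumes no lower bound on the number of environments in terms of $d$, and nothing about the mixing beyond injectivity and measurability.

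**Invariance.** Arjovsky et al. (2019) ask when few environments suffice. In model (3), Rosenfeld et al. (2021) show that invariant risk minimization needs more environments than spurious dimensions for linear mixing, and can fail for nonlinear mixing. Chen et al. (2022) and Wang et al. (2022) reduce the count to a logarithm and to a constant for linear mixing, without test inputs. Theorem 6 uses unlabeled test inputs, allows homeomorphic mixing, and recovers the Bayes predictor. Eastwood et al. (2023) also use invariant features to exploit spurious ones without test labels. They start from a learned invariant predictor, which we do not need.

**Risk estimation without labels.** Balasubramanian et al. (2010) estimate a classifier's risk by fitting a Gaussian mixture to its scores. Steinhardt and Liang (2016) use conditionally independent views. Theorem 1 is in the same spirit, but our scores are not Gaussian and one of them depends on the unknown mixture itself.

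**Borrowed tools.** The law $F_\theta$ is the standard measure of a statistical experiment (Blackwell, 1951). Learning likelihood ratios by classifying the source is the idea of time-contrastive learning (Hyvärinen and Morioka, 2016). The skeleton is the ridgeline manifold of Ray and Lindsay (2005), continued to weights that sum to zero. Lemma 2 is a form of Borel's classical theorem on sums of exponentials. The lower bounds use measure-preserving maps, the standard obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999).
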